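# NESTED VERSUS ARBITRARY TRIANGULATIONS IN UNIFORM PIECEWISE LINEAR APPROXIMATION OF HÖLDER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courant element approximation on one multilevel nested triangulation is compared with piecewise linear approximation on arbitrary triangles, chosen anew for each accuracy. The error is measured in the uniform norm on a polygonal domain in $\mathbb R^2$. For every Hölder continuous function and all $\delta, A>0$, there is a strong locally regular triangulation which, for all $n$ simultaneously, matches with $O(n^{1+\delta})$ elements the best error on $n$ arbitrary triangles, up to an absolute factor and a term $O(n^{-A})$. The triangulation is generated by finitely many subdivision rules that do not depend on the function. Consequently, for Hölder functions and orders greater than one, the $B$-spaces, taken over all locally regular triangulations, determine the order of approximation on arbitrary triangles. Examples show that $\delta=0$ is not possible and that continuity cannot replace the Hölder condition.

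## 1. INTRODUCTION

A triangulated model of a surface is often needed at many accuracies at once, each with a guaranteed pointwise error. If the triangulations are nested, they generate a ladder of spline spaces, and multiscale decompositions and progressive encoding become available. If they are chosen independently, each can be aligned with the features that matter at its own accuracy. Two independent triangulations with $n$ thin triangles may need about $n^2$ triangles in any common refinement, so the first approach might be much weaker than the second.

Karaivanov, Petrushev, and Sharpley [11], following [10], developed the theory of uniform $n$-term Courant element approximation on a fixed multilevel triangulation $\mathcal T$ of a polygonal domain $E$. Their triangulations are locally regular (LR) or strong locally regular (SLR), and the rates are governed by smoothness spaces $B^\alpha_\tau(\mathcal T)$. In [11, §6] they propose to measure the smoothness of a function by optimizing over $\mathcal T$. We ask what this optimized smoothness measures. *Does the best locally regular hierarchy approximate as fast as triangles subject to no restriction at all?*

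We show that for Hölder functions it does, up to an arbitrarily small loss in the exponent. Let $\sigma_n^*(f)$ be the least uniform error of approximation to $f$ by piecewise linear functions, possibly discontinuous, on partitions of $E$ into $n$ arbitrary triangles. Given $f\in\operatorname{Lip}\gamma$ and $\delta,A>0$, we construct one SLR-triangulation whose nodal interpolants $I_mf$ satisfy

$$
\|f-I_mf\|_\infty\le c_0\big(\sigma_n^*(f)+n^{-A}|f|_\gamma\big)\qquad\text{whenever}\quad \#\mathcal T_m\ge Cn^{1+\delta}. \tag{1.1}
$$

Here $c_0$ is absolute, while $C$ and the parameters of $\mathcal T$ are independent of $f$. It follows that if a Hölder function has order of approximation $\alpha>1$ on arbitrary triangles, then $\alpha$ is exactly the supremum of its $B$-smoothness over all LR-triangulations, and also over all SLR-triangulations.

The earlier results known to us restrict either the competing partitions or the function. The theory in [10], [11], [6], and [5] concerns a fixed hierarchy. The hierarchy varies among dyadic partitions in [15] and among binary space partitions in [7]. Lind and Petrushev [12] drop nestedness but require bounded eccentricity. The greedy bisection of Cohen, Dyn, Hecht, and Mirebeau [4] produces nested anisotropic partitions with hanging vertices. The closest result to (1.1) is the theorem of Mirebeau and Cohen [14] that these partitions are asymptotically optimal for strictly convex $C^2$ functions. For a single tolerance, Agarwal and Suri [1] construct surfaces whose size is within a logarithmic factor of the minimum. Estimate (1.1) covers all Hölder functions and all accuracies at once, with continuous elements on a locally regular mesh.

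The proof consists of two procedures. The first, "insert and merge", removes the conflict between accuracies. Noncrossing segments along which $f$ is nearly linear can be inserted into a good triangulation at nearly additive cost, however many of its edges they cross. We insert a sample of the fine edges into each coarse triangulation and obtain one noncrossing family of segments that serves many accuracies together.

The second procedure, "cut and collar", resolves any weighted noncrossing family by an SLR-triangulation. The use of samples to cut a triangle is due to Clarkson [3] and Haussler and Welzl [9], and its iteration follows the hierarchical cuttings of Chazelle [2]. What we add is a way to keep conformity, bounded valence, and the SLR condition through infinitely many levels.

The paper is organized as follows. Section 2 contains definitions and standard tools. The two procedures are developed in §3 and §4. In §5 we prove (1.1), deduce the characterization by $B$-spaces, and show that the restrictions are needed. Section 6 discusses the scope of the results, and the Appendix proves a geometric lemma used in §3.

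The letter $c$ stands for a positive constant whose value may change from line to line.

## 2. PRELIMINARIES

**2.1. Triangulations.** Throughout, $E\subset[0,1]^2$ is a closed polygonal domain bounded by finitely many disjoint simple polygons. A *partition* of $E$ is a finite set of closed convex polygons with disjoint interiors and union $E$. A *triangulation* is a partition into triangles without hanging vertices. We fix a triangulation $\mathcal T_0$ and set $n_0:=\#\mathcal T_0$.

As in [11, §2.1], a *multilevel triangulation* $\mathcal T=\bigcup_{m\ge0}\mathcal T_m$ is a sequence of successively refined triangulations in which every triangle has between $2$ and $M_0$ children and every vertex has valence at most $N_0$. We require also that, for some $0<r<\rho<1$,

$$
r|\Delta|\le|\Delta'|\le\rho|\Delta|\quad\text{for every child }\Delta'\text{ of }\Delta. \tag{2.1}
$$

• **LR-triangulations.** In addition, triangles of the same level with a common vertex have uniformly comparable areas.

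• **SLR-triangulations.** In addition, if an affine map makes a triangle equilateral, then the images of all triangles of the same level that share a vertex with it have angles bounded below by a fixed constant. Such a triangulation is also LR.

We write $\varphi_\theta$ for the Courant element supported on the cell $\theta$, and $\Sigma_n(\mathcal T)$ for the set of linear combinations of at most $n$ Courant elements from any levels. The uniform distance from $f$ to $\Sigma_n(\mathcal T)$ is $\sigma_n(f,\mathcal T)$. The continuous piecewise linear interpolant on $\mathcal T_m$ is $I_mf$. For real $n\ge n_0$, we set

$$
\sigma_n^*(f):=\inf_{\mathcal P}\ \max_{\Delta\in\mathcal P}\ \inf_{\deg P\le1}\|f-P\|_{C(\Delta)},
$$

where $\mathcal P$ runs over all partitions of $E$ into at most $n$ triangles.

**2.2. Flat sets.** For $0<\gamma\le1$, let $|f|_\gamma:=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\gamma$, and let $\operatorname{Lip}\gamma$ be the class on which this is finite. For a compact convex set $K\subset E$, define

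$$
\omega(K):=\sup\big\{|f((1-t)x+ty)-(1-t)f(x)-tf(y)|:\ x,y\in K,\ 0\le t\le1\big\}.
$$

We call $K$ *$\varepsilon$-flat* if $\omega(K)\le\varepsilon$. If $f$ is within $\varepsilon$ of a linear polynomial on $K$, then $K$ is $2\varepsilon$-flat. Conversely, the linear interpolant $P$ at the vertices of a triangle $\Delta$ satisfies

$$
\|f-P\|_{C(\Delta)}\le2\omega(\Delta). \tag{2.2}
$$

To see this, apply the definition first on a side and then on a segment joining that side to the opposite vertex. Finally, if every point of $K$ is within distance $h$ of a compact convex set $K'\subset E$, then

$$
\omega(K)\le\omega(K')+2h^\gamma|f|_\gamma. \tag{2.3}
$$

**2.3. $B$-spaces.** For $\alpha\ge1$ and $\tau:=1/\alpha$, we use the atomic norm

$$
\|f\|_{B^\alpha_\tau(\mathcal T)}:=\inf\Big\{\Big(\sum_\theta|c_\theta|^\tau\Big)^{1/\tau}:\ f=\sum_\theta c_\theta\varphi_\theta\Big\},
$$

which is one of the equivalent norms of [11, Theorem 2.9]. The Jackson estimate [11, Theorem 4.1] states that, on an LR-triangulation,

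$$
\sigma_n(f,\mathcal T)\le cn^{-\alpha}\|f\|_{B^\alpha_\tau(\mathcal T)}. \tag{2.4}
$$

**2.4. Segments and nets.** Two nondegenerate segments *cross* if their relative interiors meet in exactly one point. Thus the members of a noncrossing family may touch or overlap. We denote by $w_s(K)$ the width of $K$ in the direction normal to the segment $s$.

The first of our two standard tools is the completion of a plane graph to a triangulation, combined with Euler's formula.

**Lemma 2.1.** *Let $V\subset E$ be a set of $k$ points containing the corners of $E$ and the endpoints of a noncrossing family of segments in $E$. Then $E$ has a triangulation with vertex set $V$ and at most $2k$ triangles, in which each of the segments is a union of edges.*

In particular, a partition into $k$ polygons with boundedly many sides is refined by a triangulation with at most $ck$ triangles.

The second tool is the $\varepsilon$-net theorem of [9], in the form given by [13, §§10.2–10.3].

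**Lemma 2.2.** *Let $\nu$ be a Borel probability measure on $\mathbb R^d$. Let $\mathcal R$ be a family of sets, each defined by a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. For every $R\ge2$ there is a subset of $\operatorname{supp}\nu$ with at most $c(d,D)R\log R$ points that meets every set in $\mathcal R$ of measure at least $1/R$.*

We identify a segment with its pair of endpoints. The lemma then applies to the conditions "crosses a given segment", "meets a given open triangle", and "meets a given open segment in exactly one point".

## 3. REMOVING THE CROSSINGS BETWEEN ACCURACIES

In this section we assume that $|f|_\gamma\le1$.

**3.1. Ruled quadrilaterals.** We first show that a continuous piecewise linear function with nearly parallel creases is controlled by its values on one transversal.

**Lemma 3.1.** *Let $Q=a_0b_0b_ka_k$ be a convex quadrilateral. Let $a_0,\dots,a_k$ and $b_0,\dots,b_k$ be distinct points lying in this order on $[a_0,a_k]$ and $[b_0,b_k]$, respectively. Suppose that the lines $a_{i-1}b_{i-1}$ and $a_ib_i$ meet at $v_i$, and set*

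$$
t_i:=\max_{j\in\{i-1,i\}}\frac{|a_j-b_j|}{|a_j-v_i|}.
$$

*Let $S$ be continuous on $Q$ and linear on each $Q_i:=a_{i-1}b_{i-1}b_ia_i$. If $S$ is within $\varepsilon$ of a linear polynomial on $[a_0,a_k]$, then $S$ is within $\varepsilon(1+2\sum_i t_i)$ of a linear polynomial on $Q$.*

*Proof.* Let $\lambda$ be the signed distance from the line $a_0a_k$, positive inside $Q$. The numbers $\lambda(b_i)$ are positive and monotone. Reversing the order if necessary, we assume that they are nonincreasing. Put

$$
u_i:=\frac{S(b_i)-S(a_i)}{\lambda(b_i)}.
$$

After subtracting from $S$ a linear polynomial and then a multiple of $\lambda$, we have $|S(a_i)|\le\varepsilon$ for all $i$ and $u_0=0$.

The linear polynomial that agrees with $S$ on $Q_i$ equals $S(a_j)+u_j\lambda$ on the line $a_jb_j$, for $j=i-1,i$. Evaluating it at $v_i$ in both ways gives

$$
|u_i-u_{i-1}|=\frac{|S(a_i)-S(a_{i-1})|}{|\lambda(v_i)|}\le\frac{2\varepsilon t_i}{\lambda(b_i)},
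$$

because $\lambda(b_i)/|\lambda(v_i)|=|a_i-b_i|/|a_i-v_i|$. By monotonicity,

$$
|S(b_j)-S(a_j)|=\lambda(b_j)|u_j|\le2\varepsilon\sum_{i\le j}t_i.
$$

Thus $|S|\le\varepsilon(1+2\sum_it_i)$ at the vertices of every $Q_i$, and hence on $Q$. $\square$

**3.2. The "insert and merge" procedure.** The bound in the next theorem does not involve the number of crossings between $\mathcal F$ and the edges of $\mathcal P$, which may be of order $n^2$.

**Theorem 3.2.** *Let $0<\eta\le1/2$ and $\varepsilon\ge\eta^\gamma$. Suppose that $\mathcal P$ is a partition of $E$ into at most $n$ $\varepsilon$-flat triangles, and that $\mathcal F$ is a noncrossing family of at most $n$ $\varepsilon$-flat segments in $E$. Then there is a triangulation of $E$ with at most $cn\log(1/\eta)$ triangles, all $22\varepsilon$-flat, whose interiors meet no member of $\mathcal F$. The constant $c$ is absolute.*

*Proof.* **Step 1** (*Prepare*). By Lemma 2.1, we refine $\mathcal P$ to a triangulation with at most $cn$ triangles whose vertices include all endpoints from $\mathcal F$. We keep the name $\mathcal P$. By (2.2), the interpolant $S$ of $f$ on $\mathcal P$ satisfies $\|f-S\|_\infty\le2\varepsilon$.

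Next we split the members of $\mathcal F$ at the vertices of $\mathcal P$ and discard repetitions. The result is a plane graph, so it has at most $cn$ segments. Each of them is either an edge of $\mathcal P$ or crosses every edge that its relative interior meets.

**Step 2** (*Insert*). The segments cut each $\Delta\in\mathcal P$ along chords, and two chords can meet only at a vertex of $\Delta$. We call the resulting convex polygons *tiles*. Each tile is $\varepsilon$-flat and has boundedly many sides.

At most $3\#\mathcal P+2\#\mathcal F$ tiles contain a vertex of $\mathcal P$. On the boundary of any other tile, chords alternate with pieces of distinct sides of $\Delta$. Such a tile is therefore a quadrilateral, which we call *ordinary*, or a hexagon. There is at most one hexagon in $\Delta$, since at most one of the two parts into which a chord divides $\Delta$ contains segments of all three sides. Hence all but $cn$ tiles are ordinary. (This count is familiar from the theory of normal curves; see [8].)

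An ordinary tile has two opposite sides on members of $\mathcal F$. Its other two sides, the *crossbars*, lie on edges of $\mathcal P$. Both members of $\mathcal F$ continue beyond each crossbar, so the crossbar is a full side of a neighboring tile. Ordinary tiles therefore join along their crossbars into *chains*, each running between two fixed members of $\mathcal F$. Any run of consecutive tiles in a chain forms a convex quadrilateral, since its four angles are angles of tiles. A maximal chain ends at a side of a tile that is not ordinary, so there are at most $cn$ maximal chains.

**Step 3** (*Weigh the crossbars*). Let $b$ be a crossbar on the edge $e$ of $\mathcal P$, and let $\partial e$ be the pair of endpoints of $e$. We set

$$
W(b):=\min\{1,\ |b|/\operatorname{dist}(b,\partial e)\}.
$$

We call $b$ *short* if its length $|b|$ is at most $\eta$, and *long* otherwise. For a long crossbar,

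$$
\int_b\frac{|dz|}{\operatorname{dist}(z,\partial e)+\eta}\ge\frac{|b|}{\operatorname{dist}(b,\partial e)+2|b|}\ge\frac{W(b)}3.
$$

The same integral over $e$ is at most $c\log(1/\eta)$. Summing over the edges, we obtain

$$
\sum_{b\ \mathrm{long}}W(b)\le cn\log(1/\eta). \tag{3.1}
$$

**Step 4** (*Merge*). Consider a maximal chain. If it has short crossbars, we merge all tiles between the first and the last of them. Their union lies within $\eta$ of a member of $\mathcal F$, and so it is $3\varepsilon$-flat by (2.3). At most two other tiles of the chain have a short crossbar, and we leave them as they are.

There remain at most two subchains, in which all crossbars are long. Give each of their tiles the sum of the weights of its two crossbars. Moving along a subchain, we collect tiles into a run as long as the total weight stays below $1$. We leave the next tile unmerged and start a new run after it. A subchain of total weight $W$ is divided in this way into at most $2W+1$ parts.

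We now merge each run and apply Lemma 3.1 to it. The crossbars of a tile lie on two sides of one triangle of $\mathcal P$, so $v_i$ is the common endpoint of those sides. Since all weights in the run are less than $1$, the number $t_i$ does not exceed the weight of the $i$th tile. Hence $\sum_it_i\le1$.

On a side of the run contained in a member of $\mathcal F$, the function $S$ is within $3\varepsilon$ of a linear polynomial. On the whole run, therefore, $S$ is within $9\varepsilon$ and $f$ is within $11\varepsilon$ of a linear polynomial. Thus the run is $22\varepsilon$-flat.

By Step 2 and (3.1), the resulting partition has at most $cn\log(1/\eta)$ polygons, each with boundedly many sides. Lemma 2.1 completes the proof. $\square$

**3.3. From fine to coarse accuracies.** The triangulations of §4 will follow prescribed segments only approximately. The next lemma makes this harmless, even when the given triangles are extremely thin. It is proved in the Appendix.

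**Lemma 3.3** (Rung lemma). *Let $0<\eta\le1/2$. Every triangulation $\mathcal C$ of $E$ is refined by a triangulation $\mathcal C'$, with $\#\mathcal C'\le c\,\#\mathcal C\log^2(1/\eta)$, that has the following property. If $g\subset E$ is a segment and $w_s(g)\le\eta$ for every edge $s$ of $\mathcal C'$ that meets $g$, then $g$ lies within $4\eta$ of a single triangle of $\mathcal C$.*

Fix $0<\zeta\le1$ and $A\ge1$. For $t=0,1,\dots$, define

$$
k_t:=(n_0+1)^{(1+\zeta)^t},\qquad \eta_t:=k_t^{-A/\gamma},
$$

and let $\varepsilon_t$ be the least integer power of $22$ such that

$$
\varepsilon_t\ge2\sigma^*_{k_t}(f)+k_t^{-A}. \tag{3.2}
$$

Then $(\varepsilon_t)$ is nonincreasing, $\varepsilon_t\ge\eta_t^\gamma$, and $E$ has a partition $\mathcal P_t$ into at most $k_t$ triangles that are $\varepsilon_t$-flat.

**Theorem 3.4.** *For every $T\ge0$ there is a finite noncrossing family $\mathcal G$ of segments in $E$, with positive weights $\mu(s)$ of sum at most $1$, that has the following property. If $t\le T$ and $K\subset E$ is a compact convex set with $\omega(K)>30\varepsilon_t$, then $K$ meets some $s\in\mathcal G$ with*

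$$
\mu(s)\ge ck_t^{-1-\zeta}\quad\text{and}\quad w_s(K)>\eta_t. \tag{3.3}
$$

*Here $c$ depends only on $\zeta$, $A$, $\gamma$, and $n_0$.*

*Proof.* Let $J$ consist of $0$ and all $1\le t\le T$ with $\varepsilon_t<\varepsilon_{t-1}$. It suffices to treat $t\in J$, since both lower bounds in (3.3) decrease with $t$. We start with $\mathcal G=\emptyset$ and process the elements of $J$ in decreasing order. Repeated segments are allowed.

Assume that, when $t$ is reached, $\mathcal G$ is noncrossing, has total weight at most $1$, and consists of $\varepsilon_t$-flat segments. By Lemma 2.2, there is $\mathcal F\subset\mathcal G$ with $\#\mathcal F\le ck_t\log k_t$ such that any segment crossing no member of $\mathcal F$ crosses members of $\mathcal G$ of total weight at most $1/k_t$.

Apply Theorem 3.2 to $\mathcal P_t$ and $\mathcal F$, and then apply Lemma 3.3, both with $\eta=\eta_t$. This gives a triangulation $\mathcal C_t$ with at most $\Lambda_tk_t$ edges, where $\Lambda_t:=c\log^4k_t\ge1$. These edges are $22\varepsilon_t$-flat and cross no member of $\mathcal F$.

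We update $\mathcal G$ as follows.

(a) Split each member at the points where it crosses edges of $\mathcal C_t$, and give every part the full weight of that member. By the choice of $\mathcal F$, the total weight increases by at most $\Lambda_t$.

(b) Add the edges of $\mathcal C_t$, each with weight $1/k_t$.

(c) Divide all weights by $3\Lambda_t$.

The new family is noncrossing and has total weight at most $1$. Its members are $22\varepsilon_t$-flat, and $22\varepsilon_t\le\varepsilon_{t'}$ for the next index $t'<t$ in $J$. So the induction continues.

At the end, every edge of $\mathcal C_t$ is a union of members of $\mathcal G$ of weight at least

$$
k_t^{-1}\prod_{j=0}^t(3\Lambda_j)^{-1}\ge k_t^{-1}e^{-c(t+1)^2}\ge ck_t^{-1-\zeta}.
$$

Here we used that $\log\Lambda_j\le c(j+1)$, while $\log k_t$ grows exponentially in $t$.

Now let $\omega(K)>30\varepsilon_t$. Then $K$ contains a segment $g$ with $\omega(g)>30\varepsilon_t$. By (2.3), a segment within $4\eta_t$ of a $22\varepsilon_t$-flat triangle is $30\varepsilon_t$-flat. Lemma 3.3 therefore shows that $g$ meets an edge $e$ of $\mathcal C_t$ with $w_e(g)>\eta_t$. One of the members of $\mathcal G$ that make up $e$ meets $K$ and satisfies (3.3). $\square$

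## 4. CONSTRUCTION OF SLR-TRIANGULATIONS

In this section, a *weighted family* is a finite or countable noncrossing family $\mathcal G$ of segments with positive summable weights $\mu(s)$. We fix $0<\kappa\le1$ and $R\ge2$, and define

$$
\Psi(K):=\sum_{s\in\mathcal G,\ s\cap K\ne\emptyset}\mu(s)\,w_s(K)^\kappa. \tag{4.1}
$$

This quantity is monotone in $K$. Our aim is to reduce it by the factor $R$ at every level, using only $cR\log R$ children.

**4.1. A finite list of cuttings.** Let $\Delta_0$ be a reference triangle.

**Lemma 4.1.** *There is a finite list of triangulations of $\Delta_0$, depending only on $\kappa$ and $R$, with the following properties. Each has at most $cR\log R$ triangles, with $c$ absolute. For every weighted family and every triangle $\Delta$, some member of the list, mapped affinely onto $\Delta$, consists of triangles $K$ with $\Psi(K)\le\Psi(\Delta)/R$.*

*Proof.* Let $X$ be the compact set of triples $(x,y,u)$ with $x,y\in\Delta_0$, $|u|=1$, and $u\cdot(x-y)=0$. We view a triple as a possibly degenerate segment with a normal. For a compact convex $K\subset\Delta_0$, let $w^u(K)$ be its width in the direction $u$, and put

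$$
g_K(x,y,u):=\begin{cases}(w^u(K)/w^u(\Delta_0))^\kappa,&[x,y]\cap K\ne\emptyset,\\0,&\text{otherwise.}\end{cases}
$$

This function is upper semicontinuous and at most $1$.

Let $\mathcal M$ be the set of probability measures $\nu$ on $X$ for which the crossing pairs have $\nu\otimes\nu$-measure zero. Crossing is an open condition. Hence $\mathcal M$ is weakly compact, and no two elements in the support of a measure from $\mathcal M$ cross.

We claim that for each $\nu\in\mathcal M$ there is a triangulation of $\Delta_0$ into at most $cR\log R$ triangles $K$, all satisfying

$$
\int g_K\,d\nu<1/R. \tag{4.2}
$$

Take a net from Lemma 2.2 for the last two conditions listed after that lemma. Use Lemma 2.1 to triangulate $\Delta_0$ along the segments of the net, with their endpoints as vertices. No element of the net meets an open triangle, or meets an open edge in exactly one point. For each triangle and each edge, the corresponding subset of $X$ therefore has measure less than $1/R$.

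Divide each triangle into seven polygons as follows. First cut off three corners homothetic to it, with a ratio less than $\min\{1/4,R^{-1/\kappa}\}$. These satisfy (4.2). From the remaining hexagon, cut off three thin trapezoids along the sides of the triangle. The central polygon lies in the open triangle, and so it also satisfies (4.2).

As its thickness tends to zero, a trapezoid $K$ decreases to a closed segment $e'$ inside an open edge $e$, and $g_K$ decreases to $g_{e'}$. If $[x,y]$ meets $e$ in more than one point, then $w^u(e')=0$. Thus $g_{e'}$ vanishes unless $[x,y]$ meets $e$ in exactly one point, and $\int g_{e'}\,d\nu<1/R$. So (4.2) holds for sufficiently thin trapezoids. A further application of Lemma 2.1 proves the claim.

For a fixed triangulation, the inequalities (4.2) define a weakly open subset of $\mathcal M$. Finitely many of these subsets cover $\mathcal M$, and they give the list.

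Finally, let $\Psi(\Delta)>0$, the other case being trivial. Map $\Delta$ affinely onto $\Delta_0$. To each $s$ that meets $\Delta$, assign the image of $s\cap\Delta$, a normal to the image of $s$, and the mass $\mu(s)w_s(\Delta)^\kappa/\Psi(\Delta)$. This defines a measure $\nu\in\mathcal M$. Since $w_s(K)/w_s(\Delta)$ is affine invariant, (4.2) becomes $\Psi(K)<\Psi(\Delta)/R$. $\square$

**4.2. The "cut and collar" procedure.** Iterating Lemma 4.1 would create hanging vertices and unbounded valences, and the shapes on the two sides of an old edge could drift apart. We prevent this by modifying each cutting near the boundary of its triangle.

Fix $0<\xi<1/4$ such that $(2\xi)^\kappa\le1/R$. We take $\xi$ so small that, in every member of the list, each vertex interior to a side of $\Delta_0$ has relative position in $(2\xi,1-2\xi)$ on that side.

• **Description of the passage from $\mathcal T_m$ to $\mathcal T_{m+1}$.**

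**Step 1** (*Cut*). For each $\Delta\in\mathcal T_m$, choose a triangulation $\mathcal K_\Delta$ by Lemma 4.1.

**Step 2** (*Mark the edges*). On each edge $e$ of $\mathcal T_m$, mark the vertices of $\mathcal K_\Delta$ for the one or two triangles $\Delta$ containing $e$. Mark also the points with relative positions $\xi$, $2\xi$, $1-2\xi$, and $1-\xi$. The marks divide $e$ into *subedges*.

**Step 3** (*Clear the corners*). Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates in $\Delta$. Divide $\Delta$ into the following convex *pieces*: the three *corner triangles* $\{\lambda_i\ge1-\xi\}$, the three trapezoids $\{1-2\xi\le\lambda_i\le1-\xi\}$, and the nondegenerate intersections of the triangles of $\mathcal K_\Delta$ with the remaining hexagon.

**Step 4** (*Attach the collar*). Let $e$ be a side of $\Delta$ with opposite vertex $v$, and let $e'$ be a subedge of $e$ other than the two extreme ones. The homothety of positive ratio that maps $e$ onto $e'$ has a fixed point $z$ interior to $e'$. Erect on $e'$ the *tooth* with apex $z+h(v-z)$.

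Up to affine maps, Steps 1–3 produce only finitely many configurations. We may therefore fix one $h>0$, depending only on $\kappa$ and $R$, such that in all of them $h\le|e'|/|e|$, each apex is interior to the piece adjacent to $e'$, and distinct teeth in $\Delta$ meet at most in an endpoint of their bases.

**Step 5** (*Complete*). Apply Lemma 2.1 in $\Delta$ to the marks and the sides of all pieces and teeth, adding no other vertices. The resulting triangles are the children of $\Delta$. The corner triangles and the teeth are among them.

• **Estimates for the procedure.**

**Theorem 4.2.** *For every weighted family, the procedure produces an SLR-triangulation $\mathcal T$ whose parameters depend only on $\kappa$, $R$, and $\mathcal T_0$. Each triangle has at most $c_*R\log R$ children, with $c_*$ absolute. Up to affine maps, its subdivision belongs to a finite set of rules depending only on $\kappa$ and $R$. Moreover,*

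$$
\Psi(\Delta)\le2R^{-m}\sum_{s\in\mathcal G}\mu(s),\qquad\Delta\in\mathcal T_m. \tag{4.3}
$$

*Proof.* Steps 1–4 create at most $cR\log R$ vertices in $\Delta$, which bounds the number of children. There are finitely many configurations, and each has finitely many completions. This gives the finite set of rules and also (2.1).

Each child lies in a triangle of $\mathcal K_\Delta$ or in a corner of $\Delta$ of ratio $2\xi$. In either case its value of $\Psi$ is at most $\Psi(\Delta)/R$. All widths are at most $2$, so (4.3) follows.

The vertices on an old edge are exactly its marks, so there are no hanging vertices. An old vertex keeps its valence because of the corner triangles. A new vertex belongs to at most two parents, so its valence is at most $2c_*R\log R$.

It remains to verify the angle condition. Let $\Delta,\Delta'\in\mathcal T_m$ have a common edge $e=[a,b]$ and opposite vertices $v,v'$. Set $q:=|\Delta'|/|\Delta|$, and let $a+x(b-a)$ be the point where $[v,v']$ meets the line $ab$. The numbers $q$ and $x$ determine the pair up to an affine map. Only finitely many values occur for pairs of level $0$ and for children of a common parent. Choose $L$ so that these values satisfy

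$$
1/L\le q\le L,\qquad -L\le x\le1+L. \tag{4.4}
$$

We show by induction that (4.4) holds for all pairs. Adjacent children of distinct parents $\Delta,\Delta'$ stand on a subedge $e'$ of $e$, and they are either two teeth or two corner triangles. Put $\ell:=|e'|/|e|$. In both cases their apexes are

$$
z+h'(v-z)\quad\text{and}\quad z+h'(v'-z),\qquad 0<h'\le\ell,
$$

where $z$ has the same relative position $t\in[0,1]$ in $e$ and in $e'$. (For corner triangles, $z$ is the corner and $h'=\ell=\xi$.) Both areas are multiplied by $h'\ell$, so $q$ is unchanged. The number $x$ is replaced by $t+(h'/\ell)(x-t)$, a convex combination of $t$ and $x$. This proves (4.4).

By (4.4), the affine maps between adjacent triangles and their inverses are uniformly bounded, in coordinates in which one of the two triangles is equilateral. Two triangles of one level with a common vertex are joined by a chain of at most $N_0$ adjacent triangles. Composing the maps along the chain gives the SLR condition. $\square$

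## 5. COMPARISON WITH ARBITRARY TRIANGULATIONS

We now combine the two procedures.

**Theorem 5.1.** *Let $0<\gamma\le1$ and $\delta,A>0$. For every $f\in\operatorname{Lip}\gamma$ there is an SLR-triangulation $\mathcal T$ of $E$ such that*

$$
\|f-I_mf\|_\infty\le c_0\big(\sigma_n^*(f)+n^{-A}|f|_\gamma\big) \tag{5.1}
$$

*for all $n\ge n_0$ and all $m$ with $\#\mathcal T_m\ge Cn^{1+\delta}$. The constant $c_0$ is absolute. The constant $C$, the parameters of $\mathcal T$, and a finite set of subdivision rules that generates $\mathcal T$ depend only on $\gamma$, $\delta$, $A$, and $\mathcal T_0$.*

*Proof.* We may assume that $|f|_\gamma=1$, $\delta\le1$, and $A\ge1$. Put $\zeta:=\delta/8$ and $\kappa:=\zeta\gamma/A$, so that $\eta_t^\kappa=k_t^{-\zeta}$. Choose $R$ with $c_*R\log R\le R^{1+\zeta}$.

For each $T$, apply Theorem 4.2 to the family from Theorem 3.4, and call the result $\mathcal T^{(T)}$. If $t\le T$ and $\omega(\Delta)>30\varepsilon_t$, then (3.3) gives $\Psi(\Delta)\ge ck_t^{-1-2\zeta}$. Comparing this with (4.3), we find a constant $c_1$, independent of $T$ and $f$, such that

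$$
\text{all triangles of level }m\text{ are }30\varepsilon_t\text{-flat if }R^m\ge c_1k_t^{1+2\zeta}. \tag{5.2}
$$

All the triangulations $\mathcal T^{(T)}$ use the same finite set of rules. For each $m$, there are thus only finitely many possibilities for their first $m$ levels. A diagonal argument gives a multilevel triangulation $\mathcal T$ whose first $m$ levels, for each $m$, agree with those of $\mathcal T^{(T)}$ for arbitrarily large $T$. It is SLR with the same parameters, and it satisfies (5.2) for all $t$.

Given $n\ge n_0$, take the least $t$ with $k_t\ge n$. Then $k_t\le2n^{1+\zeta}$. We have

$$
\#\mathcal T_m\le n_0R^{(1+\zeta)m}\quad\text{and}\quad(1+\zeta)^2(1+2\zeta)\le1+\delta.
$$

Hence, for sufficiently large $C$, the inequality $\#\mathcal T_m\ge Cn^{1+\delta}$ implies the condition in (5.2). By (2.2) and (3.2),

$$
\|f-I_mf\|_\infty\le60\varepsilon_t\le60\cdot22\,\big(2\sigma_n^*(f)+n^{-A}\big).\qquad\square
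$$

Since $\#\mathcal T_{m+1}\le M_0\#\mathcal T_m$, the first level to which (5.1) applies has $O(n^{1+\delta})$ triangles. We next express the result in terms of rates and $B$-spaces.

**Theorem 5.2.** (a) *Let $0<\beta<\alpha$, and suppose that*

$$
\mathcal N:=\|f\|_\infty+|f|_\gamma+\sup_{n\ge n_0}n^\alpha\sigma_n^*(f)<\infty.
$$

*Then there is an SLR-triangulation $\mathcal T$ with $\sigma_n(f,\mathcal T)\le c\mathcal Nn^{-\beta}$ for all $n\ge1$. If $\beta\ge1$, then also*

$$
\|f\|_{B^\beta_{1/\beta}(\mathcal T)}\le c\mathcal N.
$$

*The constant $c$ and the parameters of $\mathcal T$ depend only on $\alpha$, $\beta$, $\gamma$, and $\mathcal T_0$.*

(b) *Let $f$ be Hölder continuous and $\alpha>1$. Then the following are equivalent:*

(i) *$\sigma_n^*(f)=O(n^{-\beta})$ for every $\beta<\alpha$;*

(ii) *for every $1\le\beta<\alpha$, there is an SLR-triangulation $\mathcal T$ with $f\in B^\beta_{1/\beta}(\mathcal T)$;*

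(iii) *for every $1\le\beta<\alpha$, there is an LR-triangulation $\mathcal T$ with $f\in B^\beta_{1/\beta}(\mathcal T)$.*

*Proof.* (a) Apply Theorem 5.1 with $A=\alpha$ and with $\delta$ such that $\alpha':=\alpha/(1+\delta)>\beta$. Using the bound $2\|f\|_\infty$ on the first few levels, we get

$$
\|f-I_mf\|_\infty\le c\mathcal N(\#\mathcal T_m)^{-\alpha'},\qquad m\ge0.
$$

The interpolant $I_mf$ has at most $3\#\mathcal T_m$ terms, and $2\le\#\mathcal T_{m+1}/\#\mathcal T_m\le M_0$. This gives the first assertion.

For the second, write $f=I_0f+\sum_{m\ge0}(I_{m+1}f-I_mf)$. The Courant coefficients of the $m$th summand are values of $f-I_mf$. With $\tau:=1/\beta$, we obtain

$$
\|f\|_{B^\beta_\tau(\mathcal T)}^\tau\le c\mathcal N^\tau\Big(1+\sum_{m\ge0}(\#\mathcal T_m)^{1-\alpha'/\beta}\Big)\le c\mathcal N^\tau.
$$

(b) Part (a) shows that (i) implies (ii), and (ii) clearly implies (iii). Edges of a multilevel triangulation do not cross. By Lemma 2.1, each $S\in\Sigma_n(\mathcal T)$ is therefore piecewise linear on at most $cn$ triangles. Thus $\sigma^*_{cn}(f)\le\sigma_n(f,\mathcal T)$, and (iii) implies (i) by (2.4). $\square$

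Our last theorem shows that the loss in the exponent is unavoidable, even for a polynomial, and that mere continuity is not enough.

**Theorem 5.3.** *Let $E=[0,1]^2$.*

(a) *For $f(x,y)=x^2$ we have $\sigma_n^*(f)=O(n^{-2})$. For every LR-triangulation $\mathcal T$ there are $c>0$ and $\beta<2$ such that $\sigma_n(f,\mathcal T)\ge cn^{-\beta}$ for all $n$.*

(b) *There is $f\in C(E)$ with $\sigma_n^*(f)=O(2^{-n/2})$ such that, for every LR-triangulation $\mathcal T$, we have $\sigma_n(f,\mathcal T)\ge c(\mathcal T)/\log(n+1)$ for all $n$.*

*Proof.* Let $S\in\Sigma_n(\mathcal T)$. Call $\Delta\in\mathcal T$ *occupied* if it contains one of the triangles that make up the cells used in $S$. Each level has at most $N_0n$ occupied triangles, and $S$ is linear on all others. Let $w(\Delta)$ be the length of the projection of $\Delta$ on the $x$-axis. By (2.1),

$$
w(\Delta)\ge|\Delta|\ge cr^m,\qquad\Delta\in\mathcal T_m. \tag{5.3}
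$$

(a) Vertical strips give the upper bound. For the lower bound, we claim that there is $q>1$ such that the values of $w$ on the grandchildren of any $\Delta$ sum to at least $qw(\Delta)$.

Consider the partitions of $\Delta_0$ into at least four triangles of area at least $r^2|\Delta_0|$, together with a direction of projection. They form a compact set, on which the ratio in question is continuous and at least $1$. If it were $1$, the projections would have disjoint interiors, and each triangle would be the intersection of $\Delta_0$ with a slab. A triangle corresponding to an inner slab would have two parallel sides, which is impossible. This proves the claim.

Starting from $\mathcal T_0$, replace all occupied triangles by their grandchildren, and do this $k$ times. If $2j(\Delta)$ denotes the level of $\Delta$, the claim gives

$$
\sum_\Delta w(\Delta)q^{-j(\Delta)}\ge1,
$$

where the sum is over the final partition. This partition has at most $cnk$ triangles. At most $N_0n$ of them are occupied, and these have level $2k$.

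On an unoccupied triangle, $w(\Delta)^2/4=\omega(\Delta)\le2\varepsilon$, where $\varepsilon:=\|f-S\|_\infty$. By (5.3), $q^{-j(\Delta)}\le cw(\Delta)^a$ with $a:=\log q/\log r^{-2}>0$. Therefore,

$$
1\le cnk\,\varepsilon^{(1+a)/2}+N_0nq^{-k}.
$$

Take the least $k$ with $q^k\ge2N_0n$. Then $\varepsilon\ge c(n\log(n+1))^{-2/(1+a)}$, which proves (a).

(b) Let $f(x,y):=g(x)$, where

$$
g(x):=\sum_{j\ge1}2^{-j}\min\{1,\,2^{2^j}x\}.
$$

The $k$th partial sum is piecewise linear on $2k+2$ triangles, and this gives the upper bound.

If an edge survives from one level to the next, the valence of one of its endpoints increases. So every edge is divided within $2N_0$ levels, as observed in [11, Appendix]. Hence, at some level $m\le c\log(n+1)$, more than $N_0n$ triangles have an edge on the side $x=0$. One of them, $\Delta$, is unoccupied.

Put $w:=w(\Delta)$, and take the least $j\ge1$ with $2^{-2^j}\le w/2$. By (5.3), $2^j\le c\log(n+1)$. All terms of $g$ are concave and vanish at $0$, so

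$$
2\|f-S\|_\infty\ge\omega(\Delta)\ge g(w/2)-g(w)/2\ge2^{-j-1}.\qquad\square
$$

## 6. CONCLUDING REMARKS

The scheme proposed in [11, §6] first selects a triangulation and then runs an $n$-term algorithm on it. Theorem 5.2 shows that, for Hölder functions and orders $\alpha>1$ in the uniform norm, this scheme can come arbitrarily close to the order available on arbitrary triangles. Indeed, by [11, Theorems 3.7 and 3.11], both the "trim and cut" and the "push the error" algorithms converge at the rate $n^{-\beta}$ on the triangulation of Theorem 5.2(a), for $1\le\beta<\alpha$. By Theorem 5.3(a), one triangulation cannot in general serve all $\beta<\alpha$.

Our result is an existence theorem. The construction takes near-best partitions as input and uses compactness twice. It reduces the search for a triangulation to a choice among finitely many rules at each triangle, but it does not give an efficient way to make that choice.

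The procedure of §4 involves no norm and applies to the edges of any nested sequence of partitions. The uniform norm enters in §3, where one flat transversal controls a whole run of tiles. An $L_p$ error with $p<\infty$ gives no control along an individual segment, and we do not claim Theorem 5.1 in that case.

## APPENDIX. RUNG LEMMA

We prove Lemma 3.3. The choice of cuts is modeled on the dyadic decomposition of an interval used in segment trees.

Cut each $\Delta\in\mathcal C$ along the vertical line through its middle vertex. This gives one or two triangles $\Delta'$, each with a vertical side. Let $I(\Delta')$ be the projection of $\Delta'$ on the $x$-axis, and put $J:=\lceil\log_2(1/\eta)\rceil$. For each $1\le j\le J$, cut $\Delta'$ along the vertical lines through the smallest and the largest multiple of $2^{-j}$ in $I(\Delta')$, if there are any. We call these cuts *rungs*.

Make the analogous horizontal cuts in each $\Delta\in\mathcal C$. Every triangle is now divided into at most $cJ^2$ polygons with at most seven sides. Lemma 2.1 gives a refinement $\mathcal C'$ of the required size.

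Let $g$ be a segment as in the lemma. By symmetry, we may assume that its slope is at most $1$ in absolute value. Let $I$ be its projection on the $x$-axis. If $|I|\le2\eta$, then $g$ lies within $4\eta$ of any of its points, and we are done. So assume that $|I|>2\eta$. Then $g$ meets no vertical edge of $\mathcal C'$.

Take the least $j$ for which the interior of $I$ contains a multiple $x$ of $2^{-j}$. Since $I\subset[0,1]$, we have $1\le j\le J$. By minimality, $x\pm2^{-j}$ are not interior to $I$, and hence

$$
I\subset[x-2^{-j},x+2^{-j}].
$$

Let $z$ be the point of $g$ with abscissa $x$. Since $z$ is interior to $g$, the domain $E$ contains a short vertical segment with endpoint $z$. Choose $\Delta'$ containing such a segment. The point $z$ does not lie on a rung, so $x$ is neither the smallest nor the largest multiple of $2^{-j}$ in $I(\Delta')$. Therefore $x\pm2^{-j}\in I(\Delta')$, and $I\subset I(\Delta')$.

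If $g\subset\Delta'$, there is nothing more to prove. Otherwise $g$ meets the upper or the lower side $s$ of $\Delta'$, whose projection is all of $I(\Delta')$. By hypothesis, $w_s(g)\le\eta$, so $g$ lies within $\eta$ of the line containing $s$.

Since $|g|>2\eta$, the angle between $g$ and $s$ is less than $30^\circ$. Thus $s$ makes an angle of less than $75^\circ$ with the horizontal. Every point of $g$ is therefore at vertical distance at most $\eta/\cos75^\circ<4\eta$ from a point of $s\subset\Delta'$. $\square$
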